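# The Price of Black-Box Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls to an optimization algorithm it takes to build a uniformly stable empirical risk minimizer, when that algorithm is the only access to the domain. In Euclidean geometry, the argument of Attia and Koren (2022) shows that one sufficiently accurate call is enough. We prove that this fails in $\ell_p$ geometry for every $p<2$, however accurate the calls are. For $1<p<2$, error $\varepsilon$ with the optimal stability $\delta=\Theta(1/(\varepsilon n))$ takes $\Theta(\delta^{-2/(p-1)})$ calls to a smooth optimizer. In $\ell_1$, no dimension-free number of calls suffices. If the calls are linear minimizations, as in the Frank–Wolfe method, the answer is $\Theta(\delta^{-2/(p-1)}+1/(\varepsilon\delta^2))$ for $1<p\le2$. The lower bounds hold for randomized conversions that know the entire empirical risk function.

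## 1 Introduction

We study the minimization of an empirical risk $F_S(x)=\frac1n\sum_{i=1}^n\ell(x;z_i)$ with convex, smooth and Lipschitz losses over a convex domain $\mathcal X$. If an algorithm has optimization error $\varepsilon$ and uniform stability $\delta$, then its output $\hat x$ satisfies
$$\mathbb E[F(\hat x)]-\min_{\mathcal X}F\le\varepsilon+\delta,$$
where $F$ is the population risk (Bousquet and Elisseeff, 2002). Fast optimization algorithms can be very unstable (Attia and Koren, 2021), so a general way of making them stable is valuable.

Attia and Koren (2022) gave one for Euclidean geometry. It turns any smooth optimizer with rate $O(T^{-\gamma})$ into an algorithm with rate $\tilde O(T^{-\gamma})$ and stability $O(T^\gamma/n)$. Their conversion never touches the domain. It submits smooth objectives to the base algorithm and restarts it from its own answers. This is what makes it a black box: a conversion that could take proximal steps on the domain would have no need for a base algorithm.

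Two facts make their conversion work. The regularizer is smooth, so the base algorithm accepts the regularized objective. The base rate also scales with the initial distance, so restarts converge linearly. The first fact fails for the standard $\ell_p$ regularizer when $p<2$, as they observe in an appendix. The second fails for Frank–Wolfe. Are these obstacles specific to their proof, or does stability itself require more calls to the base algorithm? If it does, how many?

### 1.1 Contributions

We show that both obstacles are inherent and determine their cost. All our bounds are dimension-free, and constants may depend on $p$.

**Smooth optimizers in $\ell_p$ geometry.** We let each call solve a smooth convex problem to an arbitrarily high accuracy, fixed independently of the dimension. We count only the number of calls.

**Theorem 1 (informal).** *For $1<p<2$, error $\varepsilon$ and stability $\delta=\Theta(1/(\varepsilon n))$ take $\Theta(\delta^{-2/(p-1)})$ calls to a smooth optimizer. For every $1\le p<2$ and every sample size, a conversion with $m$ calls has $\varepsilon+\delta=\Omega(m^{-(p-1)/p})$.*

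The relation $\delta=\Theta(1/(\varepsilon n))$ is the optimal trade-off discussed by Chen et al. (2018) and Attia and Koren (2022). The second statement implies that the Euclidean conversion, under its original hypothesis on the base algorithm, has no analogue for any $p<2$.

**Linear minimization.** Our second result covers every method that reaches the domain through linear minimization.

**Theorem 2 (informal).** *For $1<p\le2$, error $\varepsilon$ and stability $\delta=\Theta(1/(\varepsilon n))$ take $\Theta(\delta^{-2/(p-1)}+1/(\varepsilon\delta^2))$ exact linear minimizations. The lower bound $\Omega(1/(\varepsilon\delta^2))$ holds for every sample size.*

The formal statements are Theorems 3 and 6.

**Examples.** The statistically optimal choice is $\varepsilon,\delta=\Theta(1/\sqrt n)$. The number of calls is then as follows.

| Requirement | Smooth optimizer | Linear minimization |
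|---|---|---|
| No stability, any $p$ | $1$ | $O(\sqrt n)$ |
| Stable, $p=2$ | $1$ (Attia and Koren) | $\Theta(n^{3/2})$ |
| Stable, $1<p<2$ | $\Theta(n^{1/(p-1)})$ | $\Theta(n^{\max\{3/2,\,1/(p-1)\}})$ |
| Stable, $p=1$ | impossible | impossible |

Thus uniform stability cubes the cost of Frank–Wolfe even in Euclidean geometry.

**Proof idea.** We glue two optimization problems into one, so that a single fixed optimizer shows the first problem on one sample and the second on a neighboring sample. This implies that a stable conversion with $m$ calls cannot react when the domain is extended by new coordinates of norm $m^{-(p-1)/p}$. About $m^{p-1}$ such extensions fit in the unit ball. We then construct families of extensions to which the conversion must react.

**Open problems.** Our conversions see the sample only through $F_S$, as do the algorithms of Attia and Koren. Access to individual examples permits subsampling, and we do not determine its effect. We also leave open the exact complexity for $1<p<2$ when $\delta\gg1/(\varepsilon n)$.

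### 1.2 Related work

Stability through regularization goes back to Bousquet and Elisseeff (2002), and stability of gradient descent to Hardt et al. (2016). In $\ell_p$ geometry, the stable methods of Attia and Koren (2022) and Diakonikolas and Guzmán (2021) take proximal steps on the domain.

The closest work is by Vary et al. (2024). Responding to a question of Attia and Koren, they give a conversion in $\ell_p$ geometry. For $p<2$ it requires a base algorithm that handles Hölder-smooth objectives. Theorem 1 shows that some such strengthening is necessary.

Without stability, $\Theta(1/\varepsilon)$ linear minimizations are necessary and sufficient (Jaggi, 2013; Lan, 2013). Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) prove regret lower bounds for online learning with this oracle. Ahn et al. (2022) prove lower bounds on reproducibility under inexact gradients or initializations. In our setting the objective is known exactly, and both runs use the same deterministic optimizer.

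Several of our tools are borrowed. The upper bound is a conditional gradient analysis for Hölder-smooth functions (see Nesterov, 2018). The scale $m^{-(p-1)/p}$ is the sparsity barrier of Barman (2015). Revealing random vectors one at a time is standard in oracle lower bounds (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020). Identifying a sample by a correlation test is the fingerprinting idea (Bun et al., 2014). Lemma 7(ii) quantifies the scarcity of smooth functions on $\ell_p$ (Bonic and Frampton, 1966) by the argument of Kakade et al. (2008).

## 2 Preliminaries

### 2.1 Smooth convex optimization

Fix $1\le p\le2$ and let $1/p+1/q=1$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $B$ for the unit ball. A function $h$ is *$\beta$-smooth* if $\|\nabla h(x)-\nabla h(y)\|_*\le\beta\|x-y\|$ for all $x,y\in\mathbb R^d$. A *domain* is a compact convex set with $0\in\mathcal X\subseteq B$.

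A *query* $(h,\beta,y)$ consists of a convex $\beta$-smooth function $h$, the number $\beta\ge0$, and a starting point $y\in\mathcal X$. A *$\zeta$-solver* for $\mathcal X$ is a deterministic map $\mathcal A$ from queries to $\mathcal X$ such that
$$h(\mathcal A(h,\beta,y))-h(x^\star)\le\zeta\beta\|y-x^\star\|^2\qquad\text{for all }x^\star\in\arg\min_{\mathcal X}h.$$

This is the hypothesis of Attia and Koren. An algorithm with rate $C\beta\|y-x^\star\|^2/t^\gamma$, run for $T$ steps, is a solver with $\zeta=C/T^\gamma$. Conversely, such a solver defines a black box with that rate: use it for budgets $t\le T$, and return an exact minimizer for $t>T$. A query with $\beta=0$ is an exact linear minimization.

### 2.2 Algorithmic stability

A *loss* is a convex $1$-smooth function that is $1$-Lipschitz on $B$. We identify examples with their losses. Two samples are *neighbors* if they differ in at most one example. A possibly randomized algorithm with output $\hat x_S$ is *$\delta$-uniformly stable* if
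$$|\mathbb E\,\ell(\hat x_S)-\mathbb E\,\ell(\hat x_{S'})|\le\delta$$
for all neighbors $S,S'$ and every loss $\ell$.

### 2.3 Black-box conversions

A *conversion* knows $p,d,n,\zeta$ and receives the whole function $F_S$. It makes at most $m\ge1$ adaptive queries and then outputs a point of $B$. Each starting point must be known to be feasible, meaning that it lies in the convex hull of $0$ and the earlier answers. The conversion may use randomness and unlimited computation. Without loss of generality it follows these rules on every sequence of answers. It is *linear* if all its queries have $\beta=0$.

For $\varepsilon,\delta>0$, we call it an *$(\varepsilon,\delta)$-conversion* if the following hold for every domain $\mathcal X$ and every $\zeta$-solver for $\mathcal X$:

- the output lies in $\mathcal X$, and $\mathbb E F_S(\hat x_S)\le\min_{\mathcal X}F_S+\varepsilon$ for all $S$;
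- the resulting algorithm is $\delta$-uniformly stable.

## 3 A conversion in $\ell_p$ geometry

In this section $1<p\le2$. Let $\Psi(x)=\|x\|^p$, $\lambda=\varepsilon/2$ and $G=F_S+\lambda\Psi$. Since $\Psi$ need not be smooth, we linearize it before each call.

> **Algorithm 1: Stable conditional gradient**
>
> Set $x_0=0$. For $i=0,\dots,m-1$:
> 1. Let $h_i(x)=F_S(x)+\lambda\Psi(x_i)+\lambda\langle\nabla\Psi(x_i),x-x_i\rangle$ and $v_i=\mathcal A(h_i,1,0)$.
> 2. Let $x_{i+1}=x_i+\gamma_i(v_i-x_i)$, where $\gamma_i=2/(i+2)$.
>
> Output $x_m$.

The *linear version* instead uses $h_i(x)=G(x_i)+\langle\nabla G(x_i),x-x_i\rangle$ and $v_i=\mathcal A(h_i,0,0)$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1]$ satisfy $\delta\ge8/((p-1)\varepsilon n)$.*

1. *If $\zeta\le(p-1)\varepsilon\delta^2/128$, Algorithm 1 is an $(\varepsilon,\delta)$-conversion with $m=O_p(\delta^{-2/(p-1)})$.*
2. *Its linear version is an $(\varepsilon,\delta)$-conversion with $m=O_p(\delta^{-2/(p-1)}+1/(\varepsilon\delta^2))$.*

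We need two lemmas. The first is standard and is proved in Appendix A.1.

**Lemma 4.** *$\Psi$ is $(p-1)$-strongly convex on $B$, and $\Psi(x+u)\le\Psi(x)+\langle\nabla\Psi(x),u\rangle+2\|u\|^p$.*

**Lemma 5.** *Let $\Delta_i=G(x_i)-\min_{\mathcal X}G$. Then $\Delta_m\le32\lambda m^{1-p}+\zeta$. In the linear version, $\Delta_m\le32\lambda m^{1-p}+8/m$.*

*Proof.* The function $h_i$ is convex, lies below $G$, and equals $G$ at $x_i$. Lemma 4 and $\|v_i-x_i\|\le2$ therefore give
$$\Delta_{i+1}\le(1-\gamma_i)\Delta_i+8\lambda\gamma_i^p+\gamma_i\zeta.$$
In the linear version the last term is $2\gamma_i^2$ instead, by smoothness of $F_S$. Multiply by $(i+1)(i+2)$, sum over $i<m$, and divide by $m(m+1)$. ∎

*Proof of Theorem 3.* By Lemma 5, the stated values of $m$ give $\Delta_m\le\lambda(p-1)\delta^2/32$. The optimization error is at most $\lambda+\Delta_m\le\varepsilon$. By strong convexity, $x_m$ is within $\delta/4$ of the minimizer $x_\lambda$ of $G$.

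Let $x_\lambda'$ be the corresponding minimizer for a neighboring sample. Adding the two strong convexity inequalities gives
$$\lambda(p-1)\|x_\lambda-x_\lambda'\|^2\le\tfrac2n\|x_\lambda-x'_\lambda\|.$$
Hence $\|x_\lambda-x_\lambda'\|\le\delta/2$, and the two outputs are within $\delta$ of each other. ∎

## 4 Lower bounds for black-box conversions

Below, $c_0>0$ is universal and $c_p>0$ depends only on $p$.

**Theorem 6.** *Fix $n$ and $\zeta>0$. Suppose that an $(\varepsilon,\delta)$-conversion with $m$ queries exists in every dimension, and that either $p<2$ or the conversion is linear.*

1. *We have $\varepsilon+\delta\ge c_0m^{-1/q}$. For fixed $p$, this holds already in a dimension polynomial in $m,n,1/\zeta$.*
2. *If $p>1$, $\Lambda\ge1$, $\delta\le\Lambda/(\varepsilon n)$ and $\varepsilon,\delta\le c_p/\Lambda$, then $m\ge c_p(\Lambda\delta)^{-2/(p-1)}$.*
3. *If $p>1$, the conversion is linear and $\varepsilon,\delta\le c_p$, then $m\ge c_p/(\varepsilon\delta^2)$.*

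Parts 1 and 2 use only linear losses. Part 1 rules out the Euclidean guarantee for all $p<2$ and $\gamma\ge1/2$. Indeed, suppose $T$ steps of the base algorithm gave error $\tilde O(T^{-\gamma})$ and stability $\tilde O(T^\gamma/n)$. At $n=\lceil T^{2\gamma}\rceil$ we would have $m\le T$ and $\varepsilon+\delta=\tilde O(T^{-\gamma})$, although $1/q<1/2$. This remains a contradiction if $\tilde O$ hides powers of $\log d$.

### 4.1 Hidden vectors

We may assume $\zeta\le1$. In this section we let $B$ have radius $5$. The substitution $\ell\mapsto\ell(5\,\cdot)/25$ shows that this only multiplies $\varepsilon$ and $\delta$ by $25$. We also use weighted $\ell_p$ norms, which are isometric to the usual one. Set
$$R=m+2,\qquad \eta=R^{-1/q},\qquad\rho=1-\cos(1/n),\qquad\tau=\frac{\rho}{8R+8},\qquad\kappa=1-\tau.$$

A *block* is the space of $R\times M$ arrays, with norm $(\operatorname{avg}|u_{l\omega}|^p)^{1/p}$ and pairing $\operatorname{avg}\theta_{l\omega}u_{l\omega}$. The number of columns $M$ will be large. Our space is an $\ell_p$-sum of one *key* block and a *body*, and we write $x=(x^{\rm key},x^{\rm body})$. The body is an $\ell_p$-sum of blocks and possibly one further weighted $\ell_p$ space. Every domain will contain
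$$D=\{x:\ \|x^{\rm key}\|\le1/4,\ \|x^{\rm body}\|\le4\},$$
and hence the ball of radius $1/4$.

A random vector is *hidden* if it is supported on one block and its columns are independent, have mean zero, and each have norm at most $2M^{-1/p}$.

*With high probability* (w.h.p.) means with failure probability at most $(Rn/\zeta)^{O(1)}M^{1/2-1/p}$, or at most $(Rn/\zeta)^{O(1)}/M$ if the conversion is linear. Under the hypothesis of Theorem 6, this tends to zero as $M\to\infty$.

**Lemma 7.** *Let $\xi$ be hidden.*

*(i) For fixed $\theta$ and $\iota>0$, $\ \Pr[|\langle\theta,\xi\rangle|>\iota\|\theta\|_*]\le4/(\iota^2M)$.*

*(ii) For a fixed convex $\beta$-smooth $h$, point $y$ and radius $\varrho>0$,*
$$\mathbb E\sup_{\|x-y\|\le\varrho}\langle\nabla h(x)-\nabla h(y),\xi\rangle\le3\beta\varrho M^{1/2-1/p}.$$

*Proof.* (i) Let $\theta_\omega$ be the columns of $\theta$ in the block of $\xi$. Since $q\ge2$,
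$$\mathbb E\langle\theta,\xi\rangle^2\le4M^{-2/p}\sum_\omega\|\theta_\omega\|_*^2\le4M^{-2/p}M^{1-2/q}\|\theta\|_*^2=4\|\theta\|_*^2/M.$$
Apply Chebyshev's inequality.

(ii) Let $H(u)=h(y+u)-h(y)-\langle\nabla h(y),u\rangle\ge0$, and let $s>0$. Add the columns of $s\xi$ one at a time and use smoothness. The linear terms have mean zero, so $\mathbb EH(s\xi)\le2\beta s^2M^{1-2/p}$. For $\|u\|\le\varrho$, convexity gives
$$H(s\xi)\ge\langle\nabla H(u),s\xi-u\rangle\ge s\langle\nabla H(u),\xi\rangle-\beta\varrho^2.$$
Take $s=\varrho M^{1/p-1/2}$. ∎

The next lemma says that shrinking a set slightly outweighs any benefit from moving it in hidden directions.

**Lemma 8.** *Fix a compact convex $Y\supseteq D$ and a convex $\Phi:\mathbb R^d\to\mathbb R$. Let $\Xi=2\operatorname{conv}\{0,\xi_1,\dots,\xi_k\}$, where $k\le R+1$ and each $\xi_j$ is hidden. Then w.h.p. $\Phi\ge\min_Y\Phi$ on $\operatorname{conv}(Y\cup(\kappa Y+\Xi))$.*

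*Proof.* Let $x^\star$ minimize $\Phi$ on $Y$. There is a subgradient $\theta\in\partial\Phi(x^\star)$ with
$$\langle\theta,x^\star\rangle=\min_Y\langle\theta,\cdot\rangle\le-\|\theta\|_*/4.$$
By Lemma 7(i), w.h.p. $|\langle\theta,\cdot\rangle|\le\tau\|\theta\|_*/4$ on $\Xi$. Then every $x\in\kappa Y+\Xi$ satisfies
$$\langle\theta,x\rangle\ge\kappa\langle\theta,x^\star\rangle-\tau\|\theta\|_*/4\ge\langle\theta,x^\star\rangle.$$
This inequality passes to the convex hull, and the subgradient inequality completes the proof. ∎

### 4.2 Reference problems

A *key* is an array $a_{l\omega}=\cos(\varphi_\omega+2\pi l/R)$ with independent uniform phases $\varphi_\omega$. It satisfies $\|a\|\le1$, $\|a\|_*\le1$ and, since $R\ge3$, $\langle a,a\rangle=1/2$.

Whenever we take the minimizer of a function on a set, we choose the one of least Euclidean norm. Let $z(h)$ be the minimizer of $h$ on $D$, and let $\theta=\nabla h(z(h))$. Define the *score*
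$$s_h(a)=-\langle\theta^{\rm key},a\rangle-\tfrac14\|\theta^{\rm key}\|_*.$$
By optimality, $\langle\theta,z(h)\rangle=-\frac14\|\theta^{\rm key}\|_*-4\|\theta^{\rm body}\|_*$. Therefore
$$s_h(a)\le0\ \Longrightarrow\ z(h)\text{ minimizes }h\text{ on }\operatorname{conv}\big(D\cup\{(a,c):\|c\|\le4\}\big).\tag{1}$$

Let $C$ be a compact convex subset of the body whose points have norm at most $3$. Let $f$ be a convex $1$-smooth function on the body that is $2^{-8}$-Lipschitz on the ball of radius $5$. The *reference problem* has domain and empirical risk
$$X(a,C)=\operatorname{conv}\big(D\cup(\{a\}\times C)\big),\qquad F_a(x)=-\tfrac14\langle a,x^{\rm key}\rangle+f(x^{\rm body}).$$
Its *reference solver* returns $z(h)$ if $s_h(a)\le0$, and otherwise the minimizer of $h$ on $X(a,C)$. By (1), it is exact. Define
$$\mu(C,f)=\mathbb E\,\hat x^{\rm body},$$
where $\hat x$ is the output of the conversion on this problem. The expectation is over the key and the coins of the conversion.

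We use stability in one form only. Suppose that $F$ is a $\frac12$-Lipschitz loss and that $F'-F$ is linear with norm at most $1/(2n)$. Take $n$ copies of $F$ and replace one by $F+n(F'-F)$. These neighboring samples have empirical risks $F$ and $F'$. Testing on linear losses shows that, for any fixed domain and solver,
$$\|\mathbb E\hat x_F-\mathbb E\hat x_{F'}\|\le\delta.\tag{2}$$

**Lemma 9.** *(i) Some $c\in C$ satisfies $\|\mu(C,f)-c\|\le256\varepsilon$ and $f(c)\le\min_Cf+\varepsilon$.*

*(ii) If $f,f'$ as above are linear, then $\|\mu(C,f)-\mu(C,f')\|\le\delta(1+2n\|f-f'\|_*)$.*

*Proof.* (i) Write $\hat x=(1-t)(a,\hat c)+tz$ with $\hat c\in C$, $z\in D$ and $t\in[0,1]$. Then $\langle a,\hat x^{\rm key}\rangle\le\frac12-\frac t4$ and $\|\hat x^{\rm body}-\hat c\|\le8t$. Hence
$$F_a(\hat x)\ge-\tfrac18+f(\hat c)+t/32.$$
The minimum of $F_a$ is at most $-\frac18+\min_Cf$. Accuracy thus gives $\mathbb Et\le32\varepsilon$ and $\mathbb Ef(\hat c)\le\min_Cf+\varepsilon$. Take $c=\mathbb E\hat c$.

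(ii) Interpolate from $f$ to $f'$ in $\lceil2n\|f-f'\|_*\rceil$ equal steps and apply (2) to each. ∎

### 4.3 Extending the domain

Fix $f$ and one block of the body. Fix affine maps $c$ and $w$ on a cube $[0,1]^N$, where $c(v)$ lies in the body, $\|c(v)\|\le2$ and $w(v)\in[0,1]$. For $u$ in the chosen block with $\|u\|\le1$, let
$$C(u)=\{c(v)+w(v)u:\ v\in[0,1]^N\}.$$
Let $\sigma$ be a uniformly random sign array in that block. Our goal is to compare $C(0)$ with $C(\eta\sigma)$. We compare each with the same intermediate problem.

Draw independent uniform shifts $o_\omega\in\mathbb Z_R$. For $r=1,\dots,R$, let $e_r$ equal $\eta R\sigma_{l\omega}$ at the entries with $l\equiv r+o_\omega\pmod R$, and $0$ elsewhere. Then
$$\|e_r\|=1,\qquad\frac1R\sum_{r=1}^Re_r=\eta\sigma.$$
Each $e_r$ is hidden, both unconditionally and given the other $e_s$. Given $\sigma$, each $e_r-\eta\sigma$ is hidden.

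For a query $(h,\beta,y)$ put $\Phi(x)=h(x)+\zeta\beta\|x-y\|^2$. Call an answer $x$ *valid for* a set $Y$ if $h(x)\le\min_Y\Phi$. A map whose answers lie in $\mathcal X$ and are valid for $\mathcal X$ is a $\zeta$-solver.

For a key $a$, let $P(u)=\{a\}\times C(u)$ and
$$Y_i=\operatorname{conv}\Big(D\cup\bigcup_{1\le s\le i}\kappa^{2s}P(e_s)\Big),\qquad W_{r,i}=\operatorname{conv}\big(Y_i\cup\kappa^{2r+1}P(0)\big).$$
The *rule of depth $i$* returns $z(h)$ if $s_h(a)\le0$. Otherwise it returns the minimizer of $h$ on $Y_r$, where $r\in\{1,\dots,i\}$ is the least index such that
$$\min_{Y_r}h\le\min_{W_{r,i}}\Phi.\tag{3}$$
If there is no such index, it takes $r=i$. The *chain solver* is the rule of depth $R$. Its answers lie in $Y_R$, but the next lemma shows that they also compete with the shrunken copy of $P(0)$.

**Lemma 10.** *Run the conversion on $F_a$ with the chain solver. W.h.p. every answer is valid for $W_{R,R}$.*

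*Proof.* Fix the key and the coins. Consider the auxiliary run whose $i$-th query is answered by the rule of depth $i$. Its $i$-th query $(h,\beta,y)$ is determined by $e_1,\dots,e_{i-1}$, and $y\in Y_{i-1}$. We show that w.h.p., for every $i$:

- (a) $\min_{W_{r,R}}\Phi=\min_{W_{r,i}}\Phi$ for all $r\le i$;
- (b) inequality (3) holds for $r=i$.

Given (a) and (b), the rules of depth $i$ and depth $R$ give the same answer, so the two runs coincide. Validity then follows from (1), (3) and $W_{R,R}\subseteq W_{r,R}$.

For (a), note that $\kappa^{2s}P(e_s)\subseteq\kappa W_{r,i}+[0,1]e_s$ whenever $r\le i<s$. Apply Lemma 8 given $e_1,\dots,e_i$.

For (b), let $g=\nabla h(y)$. If $g=0$, then $y\in Y_i$ is a global minimizer of $h$ and we are done. Otherwise let $x^\star$ minimize $\Phi$ on $W_{i,i}$, and let $\Delta=\|x^\star-y\|$. We claim that there are numbers $0\le s\le t\le8\Delta/\tau$ such that
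$$Y_i\text{ contains the ball of radius }t\tau/8\text{ around }\bar x=x^\star+se_i.\tag{4}$$

To see this, write $x^\star=(1-t)x'+t\kappa x''$ with $x'\in Y_i$, $x''\in\kappa^{2i}P(0)$ and $t\in[0,1]$. For some $s_0\in[0,1]$ we have $x''+s_0e_i\in Y_i$. Hence
$$(1-t)x'+t\kappa(x''+s_0e_i)+t\tau D\subseteq Y_i.$$
So $Y_i$ contains the ball of radius $t\tau/4$ around $x^\star+se_i$, where $s=t\kappa s_0\le t$. This proves (4) if $t\le8\Delta/\tau$. Otherwise, shrink that ball toward $y\in Y_i$ by the factor $\chi=8\Delta/(\tau t)<1$. The new ball has radius $2\Delta$, and its center is within $\Delta$ of $x^\star+\chi se_i$. Thus (4) holds with $(\chi s,\chi t)$.

The ball in (4) lies within distance $10\Delta/\tau$ of $y$. Let $\iota=\tau^2\zeta/160$. We next show that w.h.p.
$$\langle\nabla h(\bar x),e_i\rangle\le\iota\|g\|_*.\tag{5}$$
Condition on $e_1,\dots,e_{i-1}$. If $\beta=0$, then (5) follows from Lemma 7(i). If $\beta>0$, then $\Phi(x^\star)\le h(y)$ and convexity give $\Delta\le\|g\|_*/(\zeta\beta)$. Hence $\bar x$ is within $\varrho=10\|g\|_*/(\tau\zeta\beta)$ of $y$. This radius does not depend on $e_i$, so both parts of Lemma 7 and Markov's inequality give (5).

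By (5) and convexity, $h(\bar x)\le h(x^\star)+t\iota\|g\|_*$. There are two cases.

- If $\beta\Delta\ge\tau\|g\|_*/20$, then $t\iota\|g\|_*\le\zeta\beta\Delta^2$. Hence $h(\bar x)\le\Phi(x^\star)$.
- Otherwise, $\|\nabla h-g\|_*\le\|g\|_*/2$ on the ball in (4). Move from $\bar x$ by $t\tau/8$ in a unit direction that minimizes $\langle g,\cdot\rangle$. This lowers $h$ by at least $t\tau\|g\|_*/16\ge t\iota\|g\|_*$, and so reaches a point of $Y_i$ with value at most $h(x^\star)$.

In both cases (b) holds. ∎

We now glue each reference problem to the intermediate one. This is the main lemma.

**Lemma 11.** *For $M$ sufficiently large,*
$$\mathbb E_\sigma\big\|\mu(C(\eta\sigma),f)-\mu(C(0),f)\big\|\le3\delta.$$
*For fixed $p$, a value of $M$ polynomial in $R,n,1/\zeta,1/\delta$ suffices, independently of $c,w,f$.*

*Proof.* Draw a key $a$. Obtain $a'$ by adding independent uniform elements of $\{\pm1/n\}$ to its phases. The pair $(a,a')$ is exchangeable, and $\|a-a'\|_*\le1/n$. The addition formula for the cosine gives
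$$a'=(1-\rho)a+\xi,\tag{6}$$
where $\xi$ is hidden given the phases of $a$.

Let $u$ be either $0$ or $\eta\sigma$. We have two *sides*. One is the reference solver on $X(a,C(u))$. The other is the chain solver on $Y_R$, built with the key $a'$. Let $\mathcal X$ be the convex hull of these two sets.

The *glued solver* passes each query to the side whose key has the larger score, breaking ties in a fixed way. If the answer is not valid for $\mathcal X$, it returns the exact minimizer on $\mathcal X$ instead. For every outcome of the random choices, this is a $\zeta$-solver for $\mathcal X$.

We claim that w.h.p. the run on $F_a$ with the glued solver equals the run with the reference solver, and the run on $F_{a'}$ equals the run with the chain solver. By exchangeability we can treat both sides at once. In the next three paragraphs, $a$ denotes the key of the side under consideration, $a'$ denotes the other key, and $P$ is built with $a$.

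*Conditioning.* Condition on the coins and the phases of $a$. On the reference side also condition on $u$, and put $Y=X(a,C(u))$. On the chain side also condition on $e_1,\dots,e_R$, and put $Y=W_{R,R}$. This fixes the run with the side's own solver. Its answers are valid for $Y$, by exactness or, w.h.p., by Lemma 10. The vector $\xi$ in (6) is still hidden. On the reference side, so are the vectors $e_r-u$. Let $\Xi$ be twice the convex hull of $0$ and these hidden vectors.

*Queries reach the correct side.* By (6) and Lemma 7(i), w.h.p. every query of the run satisfies
$$s_h(a')=(1-\rho)s_h(a)-\tfrac\rho4\|\theta^{\rm key}\|_*-\langle\theta^{\rm key},\xi\rangle\le(1-\rho)s_h(a).$$
If $s_h(a)>0$, the query goes to the side with key $a$. If $s_h(a)\le0$, both sides return $z(h)$.

*No answer is replaced.* We have $\kappa^{2R+1}P(u)\subseteq Y$. On the chain side with $u=\eta\sigma$ this follows by averaging the $e_r$, and in the other cases it is immediate. Put $\gamma=\kappa^{2R+2}\ge1-\rho/4$ and $t=(1-\rho)/\gamma$, so that $1-t\ge3\rho/(4\gamma)$. For $\bar c\in C(u)$,
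$$\big((1-\rho)a,\ \bar c\big)=t\cdot\gamma(a,\bar c)+(1-t)\Big(0,\ \frac{\rho\,\bar c}{1-t}\Big)\in\kappa Y,$$
because the last vector has norm at most $4\gamma\le4\kappa$. By (6), the points $(a',\bar c)$ lie in $\kappa Y+\Xi$. On the reference side, adding $w(v)(e_r-u)$ shows that the points $(a',c(v)+w(v)e_r)$ also lie in this set. The set $\kappa Y+\Xi$ is convex and contains $0$. In both cases, therefore,
$$\mathcal X\subseteq\operatorname{conv}\big(Y\cup(\kappa Y+\Xi)\big).$$
Apply Lemma 8 to each query. W.h.p. all answers are valid for $\mathcal X$, which proves the claim.

Now let $\nu$ be the mean body output with the chain solver, averaged over its key and the coins. It depends on $\sigma$ and the shifts, but not on our choice of $u$. For each fixed glued solver, (2) applies to $F_a$ and $F_{a'}$. Average this inequality over the keys. Since all outputs have norm at most $5$, the claim gives
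$$\mathbb E\|\mu(C(u),f)-\nu\|\le\delta+20\Pr[\text{the claim fails}]\le3\delta/2$$
for large $M$. Use this for $u=0$ and for $u=\eta\sigma$, and apply the triangle inequality. ∎

### 4.4 Proof of Theorem 6

We use a standard embedding when $p>1$. Give $\mathbb R^N$ the norm $|v|_2=(\operatorname{avg}_jv_j^2)^{1/2}$. Let $r_1,\dots,r_N$ be the coordinate functions in $L_p(\{\pm1\}^N)$ with the uniform measure, and define
$$Jv=N^{-1/2}\sum_jv_jr_j,\qquad(\Pi x)_j=\sqrt N\,\langle r_j,x\rangle.$$
Khintchine's inequality states that $\|\sum_j\alpha_jr_j\|_{L_q}\le\sqrt q\,(\sum_j\alpha_j^2)^{1/2}$ for $q\ge2$. Together with duality, it gives
$$\Pi J=\mathrm{id},\qquad\|Jv\|\le|v|_2,\qquad|\Pi x|_2\le\sqrt q\,\|x\|,\qquad|(\Pi x)_j|\le\sqrt N\,\|x\|.\tag{7}$$
Recall also that $R\le3m$.

**Part 1.** If $\delta\ge\eta/6$ there is nothing to prove. Otherwise increase $\delta$ to $\eta/6$. Let the body be one block, and take $f=0$, $c=0$ and $w=1$, so that $C(u)=\{u\}$. Lemmas 9(i) and 11 give $\eta\le3\delta+512\varepsilon$. Hence $\varepsilon\ge\eta/1024$. The dimension is $2RM$.

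**Part 2.** We attach magnified copies of some coordinates to the domain. Stability forces the conversion to ignore the data on those coordinates, while accuracy forces it to follow the data on the others.

Set
$$k=\lfloor R^{p-1}\rfloor,\qquad L=\lceil2^{12}\sqrt q\,\Lambda\rceil,\qquad N=kL^2.$$
Then $\frac12\le k\eta^p\le1$. By the choice of $c_p$, we may assume $256\sqrt q\,\varepsilon\le1/(16L)$ and $\delta+512\varepsilon\le1/32$.

Let the body consist of $V=L_p(\{\pm1\}^N)$ and $N$ blocks, with independent uniform sign arrays $\sigma_1,\dots,\sigma_N$. For $I\subseteq\{1,\dots,N\}$ with $|I|\le k$, and for $g\in\{\pm1\}^N$, let
$$C_I=\Big\{\big(Jv,\ (\eta v_j\sigma_j\mathbf 1[j\in I])_{j\le N}\big):\ v\in[0,1]^N\Big\},\qquad f_g(x)=-16\varepsilon\operatorname{avg}_jg_j(\Pi x^V)_j.$$
Points of $C_I$ have norm at most $2$, and $\|f_g\|_*\le16\varepsilon\sqrt q\le2^{-8}$.

Let $\hat v(I,g)=\Pi\,\mu(C_I,f_g)^V$. Let $v(I,g)\in[0,1]^N$ parametrize the point given by Lemma 9(i). By that lemma and (7),
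$$|\hat v-v|_2\le\frac1{16L},\qquad\operatorname{avg}_jg_jv_j\ge\operatorname{avg}_j\max\{g_j,0\}-\frac1{16}.\tag{8}$$
Draw $g$ uniformly, draw $I$ uniformly among sets of size $k$, and draw $j$ uniformly from $I$. Put $I'=I\setminus\{j\}$. Expectations below also include the sign arrays.

*A copied coordinate ignores the data.* Let $g^I$ be $g$ with the signs in $I$ reversed. Since $|g-g^I|_2=2/L$, we have $\|f_g-f_{g^I}\|_*\le32\varepsilon\sqrt q/L$. By Lemma 9, the points of $C_I$ with parameters $v(I,g)$ and $v(I,g^I)$ are at distance at most
$$\delta+64\sqrt q\,\Lambda/L+512\varepsilon\le1/16.$$
Their components in the $N$ blocks show that this distance is at least $\frac12\operatorname{avg}_{i\in I}|v_i(I,g)-v_i(I,g^I)|$. The pairs $(I,g)$ and $(I,g^I)$ have the same distribution. Hence
$$\mathbb E\,g_jv_j(I,g)=\tfrac12\mathbb E\,g_j\big(v_j(I,g)-v_j(I,g^I)\big)\le1/16.$$
By (8), $\operatorname{avg}_{i\in I}|\hat v_i-v_i|\le L|\hat v-v|_2\le1/16$. Therefore
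$$\mathbb E\,g_j\hat v_j(I,g)\le1/8.\tag{9}$$

*An uncopied coordinate follows the data.* By (8), $\mathbb E\operatorname{avg}_ig_iv_i(I',g)\ge7/16$. Removing the terms with $i\in I'$ costs at most $1/L^2$. Replacing $v$ by $\hat v$ costs at most $1/(16L)$. Thus
$$\frac1N\,\mathbb E\sum_{i\notin I'}g_i\hat v_i(I',g)\ge\frac38.$$
Given $I'$, the index $j$ is uniform outside $I'$. Hence
$$\mathbb E\,g_j\hat v_j(I',g)\ge3/8.\tag{10}$$

Finally, apply Lemma 11 to block $j$ with $w(v)=v_j$, holding the other sign arrays fixed. Here $C(0)=C_{I'}$ and $C(\eta\sigma_j)=C_I$. With (7), (9) and (10), this gives
$$\tfrac14\le\mathbb E|\hat v_j(I,g)-\hat v_j(I',g)|\le3\delta\sqrt N.$$
So $R^{p-1}\ge k\ge(12L\delta)^{-2}$, as required.

**Part 3.** We prove this for $p=2$. Appendix A.2 transfers the bound to $1<p<2$. Assume $\varepsilon\le2^{-18}$ and $\delta\le1/24$, and let $N=\lceil2^{18}\varepsilon R\rceil\le R$.

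Let the body consist of $(\mathbb R^N,|\cdot|_2)$ and $N$ blocks with independent uniform sign arrays. Let $f$ be $2^{-12}$ times the squared norm of the component in these $N$ blocks. For $b\in\{0,1\}^N$, let
$$C_b=\Big\{\big(v,\ (\eta|v_j-b_j|\sigma_j)_{j\le N}\big):\ v\in[0,1]^N\Big\}.$$
Each $|v_j-b_j|$ is affine on the cube. Since $\eta^2=1/R$, the points of $C_b$ have norm at most $2$. On $C_b$ we have
$$f=2^{-12}(N/R)\,|v-b|_2^2\ge64\varepsilon\,|v-b|_2^2,$$
and the minimum is $0$.

Let $\hat v(b)$ be the $\mathbb R^N$-component of $\mu(C_b,f)$. Lemma 9(i) gives $|\hat v(b)-b|_2\le\frac18+256\varepsilon\le\frac14$. Draw $b$ and $j$ uniformly, and let $b^j$ be $b$ with bit $j$ flipped. Then
$$\mathbb E|\hat v_j(b)-\hat v_j(b^j)|\ge1-\tfrac14-\tfrac14=\tfrac12.$$

The sets $C_b$ and $C_{b^j}$ both have the form $C(\eta\sigma_j)$, with the same $C(0)$. Two applications of Lemma 11 bound the left side by $6\delta\sqrt N$. Hence $N\ge1/(144\delta^2)\ge4$, and
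$$2^{18}\varepsilon R\ge N-1\ge\frac1{288\delta^2}.\qquad∎$$

## References

- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: theoretical framework and limits. NeurIPS, 2022.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.
- R. Bonic, J. Frampton. Smooth functions on Banach manifolds. J. Math. Mech., 1966.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
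- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.
- J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. arXiv preprint, 2021.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. NeurIPS, 2008.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- Y. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. Math. Program., 2018.
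- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- S. Vary, D. Martínez-Rubio, P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956, 2024.
- J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Missing proofs

### A.1 Proof of Lemma 4

Along a segment in $B$ with direction $u$, the derivative of $\Psi$ is absolutely continuous. By Hölder's inequality, almost everywhere the second derivative satisfies
$$p(p-1)\sum_{i:\,u_i\ne0}|x_i|^{p-2}u_i^2\ \ge\ p(p-1)\frac{\|u\|^2}{\|x\|^{2-p}}\ \ge\ (p-1)\|u\|^2.$$
For the upper bound, the map $s\mapsto\operatorname{sign}(s)|s|^{p-1}$ is $(p-1)$-Hölder with constant at most $2$. Integrate this bound in each coordinate and sum. ∎

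### A.2 Theorem 6, part 3, for $1<p<2$

We return to the unit ball and turn a linear $(\varepsilon,\delta)$-conversion for $\ell_p$ into one for Euclidean space. Take a Euclidean problem in $(\mathbb R^N,|\cdot|_2)$ with domain $\mathcal X$, and use the maps in (7).

Run the given conversion on the domain $J\mathcal X$, with each loss $\ell$ replaced by $(\ell\circ\Pi)/(2q)$. This function is convex and $1$-smooth. The gradient of $\ell$ has norm at most $1+\sqrt q$ on the ball of radius $\sqrt q$. So the new function has Lipschitz constant at most $\sqrt q(1+\sqrt q)/(2q)\le1$ on $B$.

Answer a linear query $h$ by submitting $h\circ J$ to the Euclidean solver and applying $J$ to its answer. Finally, output $\Pi\hat x$. Since $\Pi J$ is the identity, this is a linear Euclidean $(2q\varepsilon,2q\delta)$-conversion with $m$ queries. The case $p=2$ now gives $m\ge c_p/(\varepsilon\delta^2)$. ∎
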